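# Merging of Equilibria in Degenerate Mean Field Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the terminal distribution of a mean field game determines its initial distribution. The dynamics are linear with constant coefficients and uncontrolled diffusion. The costs are regular and convex with a small mean field effect, so that equilibria are unique and the master equation is classically solvable. For additive noise, the answer is positive for all such costs if and only if there is no noise, or no control, or the range of the noise contains the control directions and is invariant under the drift matrix. In every other additive case, an arbitrarily small, smooth, time-dependent perturbation of a suitable quadratic cost makes two mutually singular populations identical in finite time. In particular, backward uniqueness can fail for the kinetic Fokker–Planck equation with a smooth bounded force depending on time, position and velocity. Equilibria can also merge when the dynamics are controllable and the noise is affine, nonconstant and vanishes at some point. In dimension one this requires interaction, and an arbitrarily small smooth interaction suffices.

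## 1 Introduction

Mean field games (MFGs) were introduced by Lasry and Lions [16] and by Huang, Malhamé and Caines [12] to describe Nash equilibria among a continuum of small players. For the master equation, see Cardaliaguet–Delarue–Lasry–Lions [6] and Gangbo–Mészáros–Mou–Zhang [11]. For the probabilistic theory, see Ahuja–Ren–Yang [1] and Carmona–Delarue [7]. Bensoussan–Huang–Tang–Yam [3, 4] showed that, under convexity and a small mean field effect, the theory needs no ellipticity.

We work in the setting of [3]. Let $B$ be an $n$-dimensional Brownian motion, and let the filtration be generated by $B$ and an independent atomless $\sigma$-field $\mathscr F_0$. Given $\xi\in L^2_{\mathscr F_0}$ with law $\mu$, consider the MFG
$$
\left\{
\begin{aligned}
&v^*\in\operatorname*{argmin}_{v\in\mathcal L^2_{\mathscr F}(0,T)}J(v;m):=\mathbb E\Big[\int_0^Tf(s,X^v_s,m_s,v_s)\,ds+g(X_T^v,m_T)\Big],\\
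&dX_s^v=(b_1X^v_s+b_2v_s)\,ds+\sigma(X_s^v)\,dB_s,\qquad X_0^v=\xi,\\
&m_s=\mathcal L(X^{v^*}_s),\qquad s\in[0,T].
\end{aligned}\right.\tag{1.1}
$$
Here $X^v$ takes values in $\mathbb R^n$, $v$ takes values in $\mathbb R^d$, and the columns of $\sigma(x)$ are $\sigma_0^j+\sigma_1^jx$. We call the flow $m$ an *equilibrium*. For the *admissible* costs of Section 2, there is a unique equilibrium $m^\mu$ for each $\mu$, and the master equation has a classical solution [3]. The flows $m^\mu$ are the characteristics of that equation. Our question is whether they can meet:

*Is the map $\mu\mapsto m^\mu_T$ injective?*

We say that two equilibria *merge* if they differ at time $0$ and agree at time $T$. Without noise, the population moves along a Lipschitz flow, which can be reversed. With nondegenerate noise, one expects backward uniqueness as for parabolic equations (Lions–Malgrange [17]). We confirm both expectations and show that injectivity fails between these two extremes.

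1. Suppose that $\sigma_1=0$, and put $S=\operatorname{Ran}\sigma_0$. The map is injective for all admissible costs if and only if
$$\sigma_0=0,\qquad\text{or}\qquad b_2=0,\qquad\text{or}\qquad b_1S+\operatorname{Ran}b_2\subset S.\tag{1.2}$$
Otherwise two mutually singular populations merge for some smooth cost that does not depend on $m$ (Theorem 4.2).
2. Suppose that $(b_1,b_2)$ is controllable, $\sigma_1\neq0$, and $\sigma$ vanishes at some point. Then equilibria merge for some admissible cost (Theorem 5.1).
3. For $n=1$, merging is impossible without interaction (Theorem 3.2). It occurs for $dX=v\,ds+X\,dB$ with a quadratic Hamiltonian and an arbitrarily small, smooth, time-independent coupling (Example 6.3).

For $n\ge2$ we do not decide the case of a nonconstant noise when $\sigma$ has no zero or $(b_1,b_2)$ is not controllable.

Recovering an equilibrium from terminal data is known as the retrospective problem. For uniformly parabolic MFG systems it has been studied through Carleman estimates by Klibanov–Averboukh [14] and Klibanov–Li–Liu [15]; see also Imanuvilov–Liu–Yamamoto [13]. The closest work is that of Chorfi et al. [8]. They prove backward stability on an interval for a diffusion coefficient $a(x)$ vanishing at the boundary, with drifts bounded by $C\sqrt{a(x)}$. For Kolmogorov-type operators, Wang–Zhang [22] and Cao–Xu–Xu [5] prove backward uniqueness under structural assumptions on the coefficients. All these results are positive. We know of no earlier example of merging equilibria with smooth convex data, and of no necessary and sufficient condition such as (1.2). Our positive result, Theorem 3.1, also allows arbitrary initial laws in $\mathcal P_2(\mathbb R^n)$, unbounded drifts and distribution-dependent diffusions.

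The counterexamples pass the difference of two populations through infinitely many waves of increasing frequency. This idea goes back to Pliś [20]. It was used by Miller [19] and Del Santo–Prizzi [9] for uniformly parabolic equations with coefficients that are irregular in time, and by Alinhac [2] to destroy uniqueness by smooth lower-order perturbations. In our problem the perturbation must be a real drift, must conserve mass, and may be confined to a single direction. We meet these constraints by an explicit correction along the zero set of the solution in Section 4, and through the interaction in Section 5.

Section 2 states the assumptions and relates equilibria to feedbacks. Section 3 proves backward uniqueness. Sections 4 and 5 construct merging equilibria for additive and state-dependent noise, respectively. Section 6 discusses the master equation and gives an example. The statements of Sections 2–6 are proved in Appendices A–E.

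### 1.1 Notations

We write $\mathcal L(X)$ for the law of $X$, and $\mathcal L^2_{\mathscr F}(0,T)$ for the square-integrable progressively measurable processes. The space $\mathcal P_2(\mathbb R^n)$ consists of the probability measures with finite second moment, $W_p$ is the Wasserstein distance, and $\frac{d}{d\nu}$ is the linear functional derivative. We set $a:D^2=\operatorname{Tr}(aD^2)$, $\partial_\omega=\omega\cdot D$ and $\langle y\rangle=1+|y|$. The ball with center $x$ and radius $R$ is $\mathbb B_R(x)$. The pair $(b_1,b_2)$ is *controllable* if the ranges of the matrices $b_1^ib_2$, $i\geq 0$, span $\mathbb R^n$. Bounds on derivatives "up to order $N$" include order zero.

## 2 Equilibria and feedbacks

We use the following assumptions.

**(A1)** The matrices $b_1,b_2,\sigma_0,\sigma_1^j$ are constant.

**(A1′)** As in (A1), except that a term $b_0(s,m_s)$ is added to the drift and $\sigma_0=\sigma_0(s,m_s)$. Both maps are Lipschitz in $(s,m)$, with the metric $W_1$ in $m$.

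**(A2)** The functions $f,g$ are continuous with quadratic growth. The derivatives $D_xf,D_vf,D_xg$ are continuous, and they are Lipschitz in $(x,m,v)$ uniformly in $s$, with the metric $W_1$ in $m$. The function $g$ is convex in $x$, and $f-\lambda_v|v|^2$ is convex in $(x,v)$ for some $\lambda_v>0$.

**(A3)** The derivatives of $f,g$ of orders two and three in $(x,v)$ are bounded and continuous. So are $D_y^i\frac d{d\nu}(D_xf,D_vf,D_xg)$ for $i=1,2$; let $L_x,L_v,L_g$ be the respective bounds for $i=1$. The maps $D_y\frac{df}{d\nu}$ and $D_y\frac{dg}{d\nu}$ are uniformly Lipschitz in $(m,y)$, with the metric $W_2$ in $m$. Finally, $f-\lambda_x|x|^2-\lambda_v|v|^2$ is convex in $(x,v)$ and $g-\lambda_g|x|^2$ is convex in $x$, where
$$\lambda_x\ge\frac{L_v^2}{8\lambda_v}+\frac{L_x}2,\qquad\lambda_g\ge\frac{L_g}2 .$$

Costs satisfying (A2) and (A3) are called *admissible*. Together with (A1), they satisfy the hypotheses of the global results of [3]. Assumption (A1) is in force unless (A1′) is specified.

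For two flows $m,m'$, put
$$\mathsf d(t)=W_1(m_t,m_t'),\qquad\delta(t)^2=\mathsf d(t)^2+\int_t^T\mathsf d(s)^2\,ds.$$
The first lemma is a standard stability estimate (compare [3, 7]), recorded in the form we need. It is proved in Appendix A.1.

**Lemma 2.1.** *Assume (A1′) and (A2). For every continuous flow $m$ in $\mathcal P_2(\mathbb R^n)$, the optimal control against $m$, from any initial state, is $\phi^m(s,X_s)$. Here $\phi^m$ is continuous, and Lipschitz in $x$ uniformly in $s$. If $m_T=m_T'$, then*
$$\sup_x|\phi^m(t,x)-\phi^{m'}(t,x)|\le C\delta(t).\tag{2.1}$$

Conversely, every small perturbation of an affine feedback is an equilibrium feedback. This is the usual completion of squares from inverse optimal control, and is proved in Appendix A.2. Fix $\chi\in C_c^\infty(\mathbb R^d;[0,1])$ equal to $1$ on the closed unit ball.

**Lemma 2.2.** *Let $K\in\mathbb R^{d\times n}$ and $\bar v\in\mathbb R^d$. There are quadratic costs $f_0(s,x,v)$, $g_0(x)$ and a number $\varepsilon_0>0$ with the following property. Let $\kappa(s,x,y)$ be smooth and $\mathbb R^d$-valued, with $(x,y)$-derivatives up to order three bounded by $\varepsilon_0$. Put*
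$$\varphi(s,x,m)=\int\kappa(s,x,y)\,m(dy),\qquad z=v-Kx-\bar v.$$
*Then the costs*
$$f=f_0+\chi(z)\big(\tfrac12|\varphi|^2-z\cdot\varphi\big),\qquad g=g_0\tag{2.2}$$
*are admissible, and the optimal feedback against any flow $m$ is $Kx+\bar v+\varphi(s,x,m_s)$.*

We also need the following standard fact; see Appendix A.3.

**Lemma 2.3.** *Let $\beta(t,x)$ be smooth, with bounded $x$-derivatives of orders one to three. Let $w$ be a smooth solution of*
$$\partial_tw+\operatorname{div}(\beta w)=\tfrac12\sum_{i,l}\partial_i\partial_l\big((\sigma\sigma^\top)^{il}w\big)$$
*on $[0,T]\times\mathbb R^n$, with $\sup_t\int\langle x\rangle^2|w|\,dx<\infty$. Then $w(t)=\int\mathcal L(X_t^x)\,w(0,x)\,dx$, where $dX^x=\beta\,dt+\sigma\,dB$ and $X^x_0=x$.*

## 3 Backward uniqueness of the equilibrium flow

The results of this section do not use (A3). They therefore apply even to games with several equilibria from one initial law. The first is proved in Appendix B.1.

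**Theorem 3.1.** *Assume (A1′), (A2), $\sigma_1=0$, and one of the following conditions.*

*(a) $\sigma_0\equiv0$.*

*(b) There is a subspace $S\ne\{0\}$ with $b_1S+\operatorname{Ran}b_2\subset S$. The map $b_0$ and the columns of $\sigma_0$ take values in $S$, and $|\sigma_0(s,m)^\top\xi|\ge c|\xi|$ for all $\xi\in S$, with a constant $c>0$.*

*(c) (A1) holds and $b_2=0$.*

*Then two equilibria with the same terminal law coincide on $[0,T]$.*

Nondegenerate noise is the case $S=\mathbb R^n$ of (b). In dimension one, state-dependent noise causes no difficulty as long as the players do not interact. The proof is in Appendix B.2.

**Theorem 3.2.** *Assume (A1), (A2) and $n=1$. If $f$ and $g$ do not depend on $m$, then two equilibria with the same terminal law coincide on $[0,T]$.*

## 4 Merging under additive noise

In this section $\sigma_1=0$ and $S=\operatorname{Ran}\sigma_0$. We first describe the mechanism informally. A linear drift $Mx$ turns a frequency $\xi$ into $e^{-tM^\top}\xi$, and the noise damps the wave at the rate $\frac12|\sigma_0^\top e^{-tM^\top}\xi|^2$. If $S$ is not $M$-invariant, this rate can vanish at an isolated time. Near that time, a wave of high frequency decays more slowly than one of lower frequency. So it can be created while tiny, overtake its predecessor, and then be used to erase the predecessor once that has become tiny in turn.

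Repeating this infinitely often gives the next lemma, proved in Appendices C.1 and C.2.

**Lemma 4.1.** *Let $M\in\mathbb R^{n\times n}$ satisfy $MS\not\subset S$. Let $\omega\in\mathbb R^n$ be a unit vector, $N\in\mathbb N$ and $\varepsilon>0$. For every sufficiently small $t_*>0$ there are real functions $\varphi,w\in C^\infty([0,T]\times\mathbb R^n)$ such that*
$$\partial_tw+\operatorname{div}\big((Mx+\varphi\,\omega)w\big)=\tfrac12\sigma_0\sigma_0^\top:D^2w,$$
$$|w|\le Ce^{-c|x|},\qquad w(0)\not\equiv0,\qquad\int w(0)\,dx=0,\qquad w(t)=0\ \text{ for }t\ge t_*.$$
*All $x$-derivatives of $\varphi$ are bounded, and those up to order $N$ are bounded by $\varepsilon$.*

For instance, the kinetic Fokker–Planck equation
$$\partial_tw+y\,\partial_xw+\partial_y\big(\varphi(t,x,y)w\big)=\tfrac12\partial_y^2w$$
has a nonzero solution that vanishes in finite time, for a suitable small smooth force $\varphi$. The lemma leads to the following classification, proved in Appendix C.3.

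**Theorem 4.2.** *Assume (A1) and $\sigma_1=0$. The following are equivalent.*

*(i) The map $\mu\mapsto m_T^\mu$ is injective for all admissible costs.*

*(ii) It is injective for all admissible costs that do not depend on $m$.*

*(iii) Condition (1.2) holds.*

*If (1.2) fails, there are quadratic costs $(f_0,g_0)$ with the following property. For all $N$ and $\varepsilon>0$, and all sufficiently small $t_*>0$, there are smooth admissible costs $(f(s,x,v),g_0(x))$ and mutually singular $\mu,\mu'\in\mathcal P_2(\mathbb R^n)$ with $m^\mu_t=m_t^{\mu'}$ for $t\ge t_*$. The $(x,v)$-derivatives of $f-f_0$ up to order $N$ are bounded by $\varepsilon$.*

## 5 Merging under state-dependent noise

When $\sigma$ vanishes at a point, a localized wave is almost undamped while the drift carries it through that point. Localizing creates errors, and the interaction can absorb them. Theorem 3.2 shows that the interaction cannot in general be dispensed with. The following theorem is proved in Appendix D.

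**Theorem 5.1.** *Assume (A1). Suppose that $(b_1,b_2)$ is controllable, $\sigma_1\ne0$, and $\sigma(x_0)=0$ for some $x_0$. Then there is $\bar v$ with the following property. For all $N$ and $\varepsilon>0$, and all sufficiently small $t_*>0$, there is a smooth kernel $\kappa$, with all derivatives up to order $N$ bounded by $\varepsilon$, such that the costs (2.2) with $K=0$ are admissible and have two equilibria satisfying*
$$m^0_0\ne m^1_0,\qquad m_t^0=m_t^1\quad\text{for }t\ge t_*.$$
*Both equilibria have smooth positive densities.*

## 6 Characteristics of the master equation

If $(b_1,b_2)$ is controllable, the only $b_1$-invariant subspace containing $\operatorname{Ran}b_2$ is $\mathbb R^n$. Theorems 4.2 and 5.1 thus give the following statement, which covers every affine noise when $n=1$.

**Corollary 6.1.** *Assume (A1). Let $(b_1,b_2)$ be controllable, and suppose that $\sigma$ is constant or vanishes at some point. Then $\mu\mapsto m^\mu_T$ is injective for all admissible costs if and only if $\sigma$ is a constant matrix that is either zero or invertible.*

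**Remark 6.2.** Let $V$ solve the master equation. Each equilibrium $m$ gives a solution $(V(s,\cdot,m_s),m_s)$ of the HJB–Fokker–Planck system [3, Section 6]. Merging equilibria therefore give distinct solutions of that system with both terminal values equal. No regularity of $V$ can exclude this. Indeed, the computation in Appendix A.2 shows that the games (2.2) have the value functional $V(t,x,\mu)=\frac12e^{-\Lambda t}|x|^2$ for a constant $\Lambda$.

The costs (2.2) depend on time and are not separable. The final example, verified in Appendix E, has neither feature.

**Example 6.3.** Let $n=d=1$, write $\overline m=\int y\,m(dy)$, and consider
$$dX=v\,ds+X\,dB,\qquad f=\tfrac12v^2+(x-1)^2+\int\mathcal K(\overline m,x,y)\,m(dy),\qquad g=x^2-x.$$
For every $N$ and $\varepsilon>0$ there is $\mathcal K\in C_b^\infty(\mathbb R^3)$ with $\|\mathcal K\|_{C^N}\le\varepsilon$ such that these costs are admissible and two equilibria merge. For $\mathcal K=0$ no two equilibria merge, by Theorem 3.2.

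# Appendices

## A Proof of Statements in Section 2

### A.1 Proof of Lemma 2.1

Fix a flow $m$, an initial time $t$ and a state $\xi\in L^2_{\mathscr F_t}$. The cost is continuous and strongly convex in $v$. Its unique minimizer is characterized by the maximum principle $b_2^\top p+D_vf=0$, where
$$dp=-\Big(b_1^\top p+\sum_j(\sigma_1^j)^\top q^j+D_xf\Big)ds+q\,dB,\qquad p_T=D_xg(X_T,m_T).$$
Denote by $\Delta$ the differences between the solutions for $(\xi,m)$ and $(\xi',m')$. Let $\|\cdot\|$ be the norm of $\mathcal L^2_{\mathscr F}(t,T)$, and put
$$\mathcal D^2=\mathbb E|\Delta\xi|^2+\mathsf d(T)^2+\int_t^T\mathsf d^2,\qquad\mathcal N^2=\mathbb E\sup_s\big(|\Delta X_s|^2+|\Delta p_s|^2\big)+\|\Delta q\|^2.$$
The usual SDE and BSDE estimates give $\mathcal N\le C(\|\Delta v\|+\mathcal D)$. By Itô's formula,
$$\mathbb E[\Delta p_T\cdot\Delta X_T-\Delta p_t\cdot\Delta\xi]=\mathbb E\int_t^T\Big(\Delta p\cdot\Delta b_0+\sum_j\Delta q^j\cdot\Delta\sigma^j_0-\Delta D_xf\cdot\Delta X-\Delta D_vf\cdot\Delta v\Big)ds.$$
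Convexity and the Lipschitz bounds in $m$ then yield $2\lambda_v\|\Delta v\|^2\le C\mathcal D(\mathcal N+\|\Delta v\|)$. Hence $\mathcal N\le C\mathcal D$.

For $\xi=x$, the value $u^m(t,x):=p_t$ is deterministic. The estimate shows that $u^m$ is Lipschitz in $x$, and that $|u^m-u^{m'}|\le C\delta(t)$ if $m_T=m'_T$. Comparison with the control $v=0$ bounds $u^m(t,0)$.

The identity $p_t=u^m(t,\xi)$ holds for simple $\xi$, and then for all $\xi$ by stability. By uniqueness, $p_s=u^m(s,X_s)$. Taking expectations gives $|u^m(s,x)-u^m(t,x)|\le C\langle x\rangle\sqrt{s-t}$.

Finally, the solution $\hat v(s,x,m,p)$ of $b_2^\top p+D_vf=0$ is continuous, and Lipschitz in $(x,m,p)$, by strong convexity. Set $\phi^m(s,x)=\hat v(s,x,m_s,u^m(s,x))$. ∎

### A.2 Proof of Lemma 2.2

Let
$$f_0=\tfrac12|z|^2+e^{-\Lambda s}\Big(\tfrac\Lambda2|x|^2-x\cdot(b_1x+b_2v)-\tfrac12\operatorname{Tr}\sigma\sigma^\top(x)\Big),\qquad g_0=\tfrac12e^{-\Lambda T}|x|^2.$$
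For $\Lambda$ large, Young's inequality bounds the homogeneous quadratic part of $f_0$ from below by $\frac14|v-Kx|^2+e^{-\Lambda T}|x|^2$. Thus $f_0$ is strongly convex in $(x,v)$, uniformly in $s$.

Since $\chi$ has compact support, all derivatives of $f-f_0$ occurring in (A2) and (A3) are $O(\varepsilon_0)$. In particular, $L_x,L_v=O(\varepsilon_0)$ and $L_g=0$. So the costs are admissible if $\varepsilon_0\le1$ is small.

Itô's formula for $\frac12e^{-\Lambda s}|X_s|^2$ gives
$$J(v;m)=\tfrac12\mathbb E|\xi|^2+\tfrac12\mathbb E\int_0^T\Big[(1-\chi(z))|z|^2+\chi(z)|z-\varphi|^2\Big]ds.$$
As $|\varphi|\le1$, the integrand is nonnegative and vanishes exactly when $z=\varphi$. ∎

### A.3 Proof of Lemma 2.3

Let $\psi_0\in C_c^\infty$. The function $\psi(s,x)=\mathbb E\,\psi_0(X_t^{s,x})$ is a bounded classical solution of the backward Kolmogorov equation, with bounded first and second $x$-derivatives. Test the equation for $w$ with $\psi$ times a cutoff at radius $R$, and let $R\to\infty$ using the moment bound. This gives $\int\psi_0\,w(t)\,dx=\int\psi(0,\cdot)\,w(0)\,dx$. ∎

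## B Proof of Statements in Section 3

### B.1 Proof of Theorem 3.1

Let $m,m'$ be equilibria with $m_T=m'_T$.

In case (c), $X_T$ is the sum of $e^{Tb_1}X_0$ and an independent Gaussian vector with a fixed law. The characteristic function of that vector has no zeros, so $m_0=m'_0$ and the flows coincide.

In case (a), $m_t$ and $m_t'$ are the images of $m_T$ under the backward flows of two Lipschitz vector fields. By (2.1) these fields differ by at most $C\delta$. Hence $\mathsf d(t)\le C\int_t^T\delta$, so $\mathsf d(t)^2\le C\int_t^T\mathsf d^2$ and $\mathsf d\equiv0$.

It remains to treat case (b).

**Step 1: reduction to $S$.** Write $X=(X^1,X^2)\in S\times S^\perp$. In both equilibria, $X^2$ solves the same closed linear ODE. Thus $X_0^2$ has the same law $\pi$ in both.

Let $m_t^\zeta$ and $m_t'^\zeta$ be the conditional laws of $X_t^1$ given $X^2_0=\zeta$. They agree at time $T$ for $\pi$-almost every $\zeta$. They are the laws of diffusions on $S$ whose drifts $\beta,\beta'$ are Lipschitz in $x$ uniformly in $(t,\zeta)$, and whose diffusion matrices $a(t),a'(t)$ are bounded and uniformly positive definite. By (2.1),
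$$|\beta-\beta'|+|a-a'|\le C\delta(t).$$
Translate both diffusions by the solution of $\dot x=\beta(t,x)$, $x(0)=0$. We may then assume that $\beta(t,0)=0$. The flow $\Theta_t$ of $\beta$ fixes $0$ and is bi-Lipschitz, and the flow of $\beta'$ stays within a bounded distance of it. These bounds are uniform in $\zeta$.

We use [18, Theorem 1.2(i), (iv) and Remark 1.3]. For a diffusion of this kind in dimension $l$, with drift flow $\Theta_t$, they state that the transition density satisfies
$$p(0,z,t,x)+\sqrt t\,|D_xp(0,z,t,x)|\le Ct^{-l/2}e^{-c|x-\Theta_t(z)|^2/t}.$$
The constants depend only on $T$, $l$, the ellipticity bounds, the Lipschitz constant of the drift and its bound at the origin.

Fix $t_0\in(0,T/2)$; from now on constants may depend on $t_0$. For $t\ge t_0$ and $x\in\mathbb B_2(\Theta_ty)$, the two densities and their gradients at $x$ are bounded by $CG(y,\zeta)$, where
$$G(y,\zeta)=\int e^{-c|y-z|^2}(m_0^\zeta+m_0'^\zeta)(dz),\qquad\iint\langle y\rangle G\,dy\,\pi(d\zeta)<\infty.\tag{B.1}$$
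Also $\|Dm^\zeta_t\|_{L^1}\le C$. One integration by parts in the Fokker–Planck equation now gives $|\frac d{dt}\int\psi\,dm_t|\le C\|D\psi\|_\infty$ for test functions $\psi$. So $m_t$ is $W_1$-Lipschitz on $[t_0,T]$, and $a(t)$ is Lipschitz there.

**Step 2: a Carleman estimate.** We use the customary weight $\Phi(t)=\lambda e^{\ell t}$, as in [8], with $\lambda\ge3$ and $\ell\geq1$ large. Let $u\in L^\infty_tL^2_x$ be weakly continuous in time, supported in a fixed ball, and zero at $t_0$ and $T$. Suppose that $h=\partial_tu-\frac12a:D^2u$ belongs to $L^2_tH^{-1}_x$. We claim that
$$\ell\int_{t_0}^Te^{2\Phi}\|u\|_{L^2}^2\,dt\le C\int_{t_0}^Te^{2\Phi}\|h\|^2_{H^{-1}}\,dt,\tag{B.2}$$
with $C$ independent of $\lambda$ and $\ell$.

Put $q=\frac12a(t)\xi\cdot\xi$ and $z=e^\Phi\hat u(t,\xi)$. Then $e^\Phi\hat h=\dot z+(q-\dot\Phi)z$, and $\dot q\le\ell q/4$ for $\ell$ large. Integrating the cross term by parts gives
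$$\int|e^\Phi\hat h|^2dt\ge\int\big[(q-\dot\Phi)^2+\ell\dot\Phi-\tfrac\ell4q\big]|z|^2dt.$$
Note that $\dot\Phi\ge3\ell$. If $q\le\frac32\dot\Phi$, then $\ell\dot\Phi\ge\frac\ell2q+\frac\ell4$. Otherwise $(q-\dot\Phi)^2\ge q^2/9\ge\frac\ell2q$. In both cases the bracket is at least $\frac\ell4(1+q)$. Dividing by $1+|\xi|^2$ and integrating in $\xi$ proves (B.2).

**Step 3: localization along the flow.** The difference $w=m^\zeta-m'^\zeta$ solves
$$\partial_tw-\tfrac12a:D^2w=\operatorname{div}(H-\beta w),\qquad H=(\beta'-\beta)m'^\zeta+\tfrac12(a-a')Dm'^\zeta.$$
Let $\eta$ be smooth and nondecreasing, with $\eta=0$ on $[0,t_0]$ and $\eta=1$ on $[2t_0,T]$. Let $\chi_1\in C_c^\infty(\mathbb B_2(0))$ equal $1$ on $\mathbb B_1(0)$. We apply (B.2) to
$$u(t,x)=\eta(t)\chi_1(x)\,w(t,x+\Theta_ty).$$
In this frame the drift is $\beta(t,x+\Theta_ty)-\beta(t,\Theta_ty)$, which is bounded on $\mathbb B_2(0)$ uniformly in $(y,\zeta)$. Hence
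$$\|h(t)\|_{H^{-1}}\le C\eta\|w(t)\|_{L^2(\mathbb B_2(\Theta_ty))}+C\big(\eta\delta+\dot\eta\big)G(y,\zeta).$$
Define $N_R(y,\zeta)^2=\int e^{2\Phi}\eta^2\|w(t)\|^2_{L^2(\mathbb B_R(\Theta_ty))}\,dt$. Then (B.2) gives
$$\sqrt\ell\,N_1\le CN_2+CG\big(\|e^\Phi\eta\delta\|_{L^2(0,T)}+e^{\Phi(2t_0)}\big).\tag{B.3}$$

**Step 4: absorption.** Let $I=\iint\langle y\rangle N_1\,dy\,\pi(d\zeta)$, which is finite by (B.1). Since $\Theta_t$ is uniformly bi-Lipschitz, there are finitely many fixed vectors $y_i$ with $\mathbb B_2(\Theta_ty)\subset\bigcup_i\mathbb B_1(\Theta_t(y+y_i))$. Therefore $\iint\langle y\rangle N_2\,dy\,\pi(d\zeta)\le CI$.

By Kantorovich duality, Fubini's theorem and the bi-Lipschitz property,
$$\mathsf d(t)\le\iint|x|\,|w(t,x)|\,dx\,\pi(d\zeta)\le C\iint\langle y\rangle\|w(t)\|_{L^2(\mathbb B_1(\Theta_ty))}\,dy\,\pi(d\zeta).$$
Minkowski's integral inequality gives $\|e^\Phi\eta\mathsf d\|_{L^2}\le CI$. As $e^\Phi\eta$ is nondecreasing, we also have $\|e^\Phi\eta\delta\|_{L^2}\le\sqrt{1+T}\,\|e^\Phi\eta\mathsf d\|_{L^2}$.

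Integrating (B.3) against $\langle y\rangle\,dy\,\pi(d\zeta)$ yields $\sqrt\ell\,I\le CI+Ce^{\Phi(2t_0)}$. Fix $\ell$ large enough to absorb $CI$. Then
$$\|e^{\Phi-\Phi(2t_0)}\mathsf d\|_{L^2(2t_0,T)}\le C\qquad\text{for all }\lambda\ge3.$$
Letting $\lambda\to\infty$ gives $\mathsf d=0$ on $(2t_0,T]$. Since $t_0$ is arbitrary and $\mathsf d$ is continuous, $\mathsf d\equiv0$. ∎

### B.2 Proof of Theorem 3.2

If $\sigma_1=0$, Theorem 3.1 applies. Otherwise translate so that $\sigma(x)=\sigma_1x$. Both equilibria are laws of one diffusion with a Lipschitz drift $\beta$. Continue this diffusion beyond $T$ with the drift $\beta(T,\cdot)$.

The bounded function $F(t,x)=(m_t-m'_t)((-\infty,x])$ vanishes for $t\ge T$. It solves $\partial_tF=\frac12\sigma_1^2\partial_x(x^2\partial_xF)-\beta\,\partial_xF$ in distributions. For $x=\pm e^y$, the function $U(t,y)=F(t,x)$ satisfies
$$\partial_tU-\tfrac12\sigma_1^2\partial_y^2U=c\,\partial_yU,\qquad c=\tfrac12\sigma_1^2-\beta(t,x)/x.$$
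On each half-line $y>y_0$, the coefficient $c$ is bounded and Lipschitz in $y$. Write $c\,\partial_yU=\partial_y(cU)-U\partial_yc$. Interior $L^p$ estimates for the heat equation give first $\partial_yU\in L^p_{\rm loc}$, and then $\partial_tU,\partial_y^2U\in L^p_{\rm loc}$, on $(0,\infty)\times\mathbb R$ for all $p<\infty$.

We now use the half-space theorem of [10, Theorem 5.1], with time reversed and rescaled. Let $U$ be bounded on $(t_0,T)\times(y_0,\infty)$, with $\partial_tU,\partial_yU,\partial_y^2U$ square integrable on bounded sets. If
$$|\partial_tU-\tfrac12\sigma_1^2\partial^2_yU|\le C(|U|+|\partial_yU|),\qquad U(T,\cdot)=0,$$
then $U\equiv0$; no boundary condition is required. As $t_0>0$, $y_0$ and the sign are arbitrary, $F(t,x)=0$ for $t>0$ and $x\neq0$. Right continuity in $x$ and weak continuity in $t$ give $m=m'$. ∎

## C Proof of Statements in Section 4

### C.1 A time schedule

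This subsection is also used in Appendices D and E. For small $t_*>0$ and $k\ge0$, let
$$\tau_k=2^{-k}t_*,\qquad s_k=t_*-\tau_k.$$
Thus $s_0=0$ and $s_k-s_{k-1}=\tau_k$. All constants below are independent of $k$ and $t_*$, and $o(1)$ refers to $\tau_k\to0$, uniformly in the other variables.

We borrow two terms from Colombeau's theory. A family of smooth functions indexed by $(k,t_*)$ is *moderate* if each derivative, including the function itself, is uniformly $O(\tau_k^{-N})$ for some $N$. It is *negligible* if each derivative is uniformly $O(\tau_k^N)$ for every $N$. The product of a moderate family and a negligible one is negligible. We use the following consequence repeatedly.

(E) A smooth function on $[0,t_*)\times\mathbb R^l$ that is negligible on the strips $[s_k,s_{k+1}]\times\mathbb R^l$ extends smoothly by zero to $t\ge t_*$. Each of its $C^N$ norms tends to zero with $t_*$.

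For $k\ge1$, define the *windows*
$$I_k^-=\big[s_k-\tfrac{\tau_k}8,\ s_k-\tfrac{\tau_k}{16}\big],\qquad I_k^+=\big[s_k+\tfrac{\tau_k}{16},\ s_k+\tfrac{\tau_k}8\big].$$
Wave $k$ will be created in $I_k^-$ and erased in $I_{k+1}^+$. Wave $0$ is present from the start. The lifetime of wave $k$ is thus
$$\mathcal I_k=\big[s_k-\tfrac18\tau_k,\ s_k+\tfrac9{16}\tau_k\big]\cap[0,t_*).$$
Only consecutive lifetimes overlap. The amplitude of wave $k$ will be $e^{-\gamma_k}$.

**Lemma C.1.** *Fix $c_0>0$ and an integer $r\ge1$. Suppose that $\dot\gamma_k\ge0$ is moderate and*
$$\dot\gamma_k(s_k+\tau_k\vartheta)=\tau_k^{-7/6}\big(c_0\vartheta^{2r}+o(1)\big),\qquad|\vartheta|\le1.\tag{C.1}$$
*Normalize by $\gamma_0(0)=0$ and $\gamma_k(s_k)=\gamma_{k-1}(s_k)$. Then the following hold for small $t_*$.*

*(i) On $[s_k,s_{k+1}]\cap\mathcal I_j$, we have $0\le\gamma_k\le\gamma_j$.*

*(ii) The function $e^{\gamma_{k-1}-\gamma_k}$ is negligible on $I_k^-$, and $e^{\gamma_k-\gamma_{k-1}}$ is negligible on $I_k^+$.*

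*(iii) For $k\ge1$, the function $e^{-\gamma_k}$ is negligible on $[s_k,s_{k+1}]$.*

*Proof.* If $|t-s_k|\le\tau_k/8$, then $(t-s_{k-1})/\tau_{k-1}\in[\frac7{16},\frac9{16}]$. Since $2^{-7/6}(\frac7{16})^{2r}>2(\frac18)^{2r}$, we get $\dot\gamma_{k-1}-\dot\gamma_k\ge c\tau_k^{-7/6}$ on this interval. Integration from $s_k$ gives the ordering in (i), and also $|\gamma_k-\gamma_{k-1}|\ge c\tau_k^{-1/6}$ on $I_k^\pm$, which proves (ii). Finally, (C.1) gives $\gamma_k(s_k)\ge\gamma_{k-1}(s_{k-1})+c\tau_k^{-1/6}$. This proves the nonnegativity in (i), and (iii). ∎

### C.2 Proof of Lemma 4.1

Use the coordinates $z=e^{-tM}x$, and put
$$\Sigma(t)=e^{-tM}\sigma_0,\qquad a=\Sigma\Sigma^\top,\qquad\omega_t=e^{-tM}\omega,\qquad P=\partial_t-\tfrac12a(t):D^2.$$
In this proof $\partial_\omega$ stands for $\omega_t\cdot D$, and $\partial_{\dot\omega}$ for $\dot\omega_t\cdot D$. The equation for the density in $z$ is
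$$Pw+\partial_\omega(\varphi w)=0.\tag{C.2}$$

**Step 1: frequencies.** Since $MS\not\subset S$, there is $\xi_0$ with $\sigma_0^\top\xi_0=0$ and $\sigma_0^\top M^\top\xi_0\ne0$. Set
$$\theta_k=e^{s_kM^\top}\big(\tau_k^{-19/12}\xi_0+\tau_k^{-1/4}\omega\big).$$
For $t=s_k+\tau_k\vartheta$ with $|\vartheta|\le1$, Taylor's formula gives
$$\Sigma(t)^\top\theta_k=\tau_k^{-7/12}\big(-\vartheta\,\sigma_0^\top M^\top\xi_0+o(1)\big).\tag{C.3}$$
Hence $\dot\gamma_k:=\frac12|\Sigma^\top\theta_k|^2$ satisfies (C.1) with $r=1$. We normalize $\gamma_k$ as in Lemma C.1.

With $\varpi(t)=\xi_0\cdot e^{-tM}\omega$, we also have
$$\omega_t\cdot\theta_k=\tau_k^{-19/12}\varpi(\tau_k\vartheta)+\tau_k^{-1/4}(1+o(1)).$$
Suppose that $\vartheta=0$ or $\frac1{16}\le|\vartheta|\le1$. Depending on the order of vanishing of $\varpi$ at $0$, the first term either has modulus at least $c\tau_k^{-7/12}$ or is $O(\tau_k^{5/12})$. For these $\vartheta$ we therefore have
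$$|\omega_t\cdot\theta_k|\ge\tfrac12\tau_k^{-1/4}.\tag{C.4}$$

**Step 2: exact waves.** Let
$$\rho_0(z)=\prod_i\operatorname{sech}z_i,\qquad\rho(t,z)=\mathbb E\,\rho_0\Big(z+\int_0^t\Sigma\,dB\Big).$$
Then $P\rho=0$, and $\rho$ is holomorphic in $z$ for $|\operatorname{Im}z|<1$. Since $\log\rho_0$ is Lipschitz on $\mathbb R^n$, we have $\rho\ge c\rho_0$ on $\mathbb R^n$ and $|\rho(t,z)|\le C\rho_0(\operatorname{Re}z)$ in the complex strip. By Cauchy's estimates and the equation, every derivative of $\rho$ satisfies such an upper bound for $|\operatorname{Im}z|\le\frac12$.

Put $y_k(t)=\int_{s_k}^ta\theta_k\,ds$, which is $O(\tau_k^{5/12})$ by (C.3). On $\mathcal I_k$ define
$$W_k(t,z)=e^{i\theta_k\cdot z-\gamma_k(t)}\rho\big(t,z+iy_k(t)\big).$$
The identities $\dot\gamma_k=\frac12a\theta_k\cdot\theta_k$ and $\dot y_k=a\theta_k$ give $PW_k=0$.

Let $c_k^*=\omega_{s_k}/(\omega_{s_k}\cdot\theta_k)$. Then $c_k^*\cdot\theta_k=1$, and $c_k^*=O(\tau_k^{1/4})$ by (C.4). Consequently
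$$-\operatorname{Re}(c_k^*\cdot DW_k)=e^{-\gamma_k}\rho\operatorname{Im}\big(e^{i\theta_k\cdot z}\alpha_k\big),\qquad\alpha_k=\frac{(\rho-ic_k^*\cdot D\rho)(t,z+iy_k)}{\rho(t,z)}.\tag{C.5}$$
The function $\alpha_k$ is moderate, $\alpha_k=1+o(1)$, and $D\alpha_k=O(1)$.

**Step 3: switching the waves on and off.** The vector $c_k^*$ lies in $\mathcal C=\operatorname{span}\{M^j\omega:0\le j<n\}$. Let $\eta$ be a rescaled bump function of integral one, supported in the interior of a given window. Integration by parts gives
$$\int\eta^{(j)}(t)\,\omega_t\,dt=\Big(\int\eta(t)e^{-tM}dt\Big)M^j\omega.$$
The matrix in parentheses is $I+O(t_*)$ and preserves $\mathcal C$. Hence a linear combination $u$ of $\eta,\dots,\eta^{(n-1)}$ with bounded coefficients achieves $\int u\,\omega_t\,dt=\pm c_k^*$.

We thus obtain moderate functions $c_k(t)$ and $u_k(t)$ with $\dot c_k=u_k\omega_t$. The function $u_k$ is supported in the interiors of $I_k^-$ and $I_{k+1}^+$. The vector $c_k$ equals $c_k^*$ between these windows and vanishes outside $\mathcal I_k$. For $k=0$ the first window is omitted and $c_0(0)=c_0^*$. Set
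$$w^0=-\sum_k\operatorname{Re}(c_k\cdot DW_k),\qquad\Gamma^0=\sum_ku_k\operatorname{Re}W_k.$$
Then $Pw^0+\partial_\omega\Gamma^0=0$. Outside the windows $\Gamma^0=0$, and there we take $w=w^0$ and $\varphi=0$.

**Step 4: making the flux divisible by the solution.** Fix a window. Let $l=k-1$ if it is $I_k^-$, and $l=k$ if it is $I_k^+$. On this window $c_l=c_l^*$ and $|t-s_l|\ge\tau_l/16$. By (C.5) and Lemma C.1(ii),
$$w^0=e^{-\gamma_l}\rho\,U,\qquad\Gamma^0=e^{-\gamma_l}\rho\,j,$$
where $j$ and $U-\operatorname{Im}(e^{i\theta_l\cdot z}\alpha_l)$ are negligible. The function $j$ vanishes near the ends of the window. In particular $U$ is moderate, and
$$U=\sin(\theta_l\cdot z)+o(1),\qquad DU=\big(\cos(\theta_l\cdot z)+o(1)\big)\theta_l+O(1),$$
where the $o(1)$ terms are scalars.

Let $E=(\partial_\omega U)\,|\Sigma^\top DU|^2$. By (C.3) and (C.4), $|E|\ge1$ wherever $|U|\le\frac12$, provided $t_*$ is small. So $E^2+U^2\ge\frac14$ everywhere, and
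$$h=-\frac{jE}{3(E^2+U^2)}$$
is negligible. Define
$$F=e^{-\gamma_l}\rho\,h\,U^3,\qquad w=w^0+\partial_\omega^2F,\qquad\Gamma=\Gamma^0-\partial_\omega PF-2\partial_{\dot\omega}F.$$
Since $P\partial_\omega^2=\partial_\omega^2P+2\partial_\omega\partial_{\dot\omega}$, we still have $Pw+\partial_\omega\Gamma=0$.

Expand these expressions by the Leibniz rule. Every term containing $h$ keeps a factor $U$, unless three derivatives fall on the three factors of $U^3$. This happens only in $\frac12\partial_\omega(a:D^2F)$, where it produces $3e^{-\gamma_l}\rho\,hE$. The derivatives of $\log(e^{-\gamma_l}\rho)$ are moderate, and
$$j+3hE=\frac{jU^2}{E^2+U^2}.$$
It follows that
$$w=e^{-\gamma_l}\rho\,U(1+n_1),\qquad\Gamma=e^{-\gamma_l}\rho\,U\,n_2,$$
where $n_1,n_2$ are negligible and vanish near the ends of the window. Set $\varphi=n_2/(1+n_1)$. Then $\varphi$ is negligible and $\Gamma=\varphi w$, so (C.2) holds.

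**Step 5: conclusion.** By (E), $\varphi$ extends smoothly by zero, and its $C^N$ norms tend to zero with $t_*$. By Lemma C.1(i), $e^{\gamma_k}w/\rho$ is moderate on $[s_k,s_{k+1}]$. By Lemma C.1(iii), $w/\rho$ is therefore negligible there for $k\ge1$. Hence $w$ extends smoothly by zero and is bounded by a multiple of $\rho_0$.

The initial value $w(0)=-\operatorname{Re}(c_0^*\cdot DW_0)(0)$ is a derivative, so it has zero integral. It is nonzero by (C.5). Returning to the variable $x$ proves the lemma. ∎

### C.3 Proof of Theorem 4.2

Theorem 3.1 gives (iii)⇒(i), and (i)⇒(ii) is trivial. It remains to prove the last assertion, which implies (ii)⇒(iii).

Suppose that (1.2) fails. If $b_1S\not\subset S$, take $K=0$. Otherwise choose $K$ mapping some vector of $S$ to a control $v$ with $b_2v\notin S$. In both cases $M=b_1+b_2K$ satisfies $MS\not\subset S$.

Choose $v_0$ such that $\omega=b_2v_0$ is a unit vector, and take $\varphi,w$ from Lemma 4.1. Apply Lemma 2.2 with $\bar v=0$ and $\kappa(s,x,y)=\varphi(s,x)v_0$. For small $t_*$ the resulting costs are admissible and as close to $(f_0,g_0)$ as required. They do not depend on $m$, and their optimal drift is $Mx+\varphi\,\omega$.

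Let $\mu$ and $\mu'$ be the positive and negative parts of $w(0)$, divided by their common mass $c$. They are mutually singular and lie in $\mathcal P_2(\mathbb R^n)$. By Lemma 2.3, $m_t^\mu-m_t^{\mu'}=w(t)/c$, which vanishes for $t\ge t_*$. ∎

## D Proof of Theorem 5.1

**Step 1: a trajectory through the zero of $\sigma$.** Let $x(t)$ solve $\dot x=b_1x+b_2\bar v$ with $x(0)=x_0$. Suppose that $\sigma(x(t))$ vanished identically for every $\bar v$. Subtracting the case $\bar v=0$ and differentiating would give $\sigma_1^jb_1^ib_2=0$ for all $i,j$. By controllability $\sigma_1=0$, a contradiction.

So we can fix $\bar v$ such that, by analyticity,
$$\sigma(x(t))=t^r\Sigma+O(t^{r+1}),\qquad r\ge1,\quad\Sigma\ne0.$$
In particular $\dot x(0)\ne0$. Choose $\omega=b_2v_0\ne0$, and choose $\xi_0$ with $\Sigma^\top\xi_0\neq0$ and $\omega\cdot\xi_0\ne0$. Put
$$Pw=\partial_tw+\operatorname{div}\big((b_1x+b_2\bar v)w\big)-\tfrac12\sum_{i,l}\partial_i\partial_l\big((\sigma\sigma^\top)^{il}w\big).$$
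Take $\gamma_k$ as in Lemma C.1, with $c_0=\frac12|\Sigma^\top\xi_0|^2$ and no error term in (C.1).

**Step 2: localized waves.** Fix $k$ and write $\tau=\tau_k$. For $|\vartheta|\le1$ and $|y|\le1$, introduce the coordinates
$$t=s_k+\tau\vartheta,\qquad x=x(\tau\vartheta)+\tau^{r+1/4}e^{\tau\vartheta b_1}y.$$
We have $\tau^{-r}e^{-\tau\vartheta b_1}\sigma(x)=\vartheta^r\Sigma+O(\tau^{1/4})$ in every $C^l$ norm in $(\vartheta,y)$. Therefore
$$\tau Pw=\partial_\vartheta w+\tau(\operatorname{Tr}b_1)w-\tfrac12\tau^{1/2}\sum_{i,l}\partial_{y_i}\partial_{y_l}(A^{il}w),\qquad A=\vartheta^{2r}\Sigma\Sigma^\top+O(\tau^{1/4}).$$
Let $\mathcal E=\exp(i\tau^{-1/3}\xi_0\cdot y-\gamma_k)$. In $\tau P(\mathcal E\alpha)$ the terms of order $\tau^{-1/6}$ cancel, by the choice of $\gamma_k$. We obtain
$$\tau P(\mathcal E\alpha)=\mathcal E\,(\partial_\vartheta-\tau^{1/12}Q)\alpha,\qquad\partial_\omega(\mathcal E\alpha)=\varsigma(\vartheta)\,\mathcal E\,(1-\tau^{1/3}R)\alpha.$$
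Here $Q$ and $R$ are differential operators in $y$ whose coefficients are bounded in every $C^l$, uniformly in $\tau$. The scalar $\varsigma=i\tau^{-r-7/12}\,\xi_0\cdot e^{-\tau\vartheta b_1}\omega$ does not vanish.

Fix a real nonzero $\alpha_0(y)\in C_c^\infty(\mathbb B_1(0))$, and define
$$\alpha_{j+1}=\int_0^\vartheta Q\alpha_j\,d\vartheta',\qquad\alpha^N=\big(1-(\tau^{1/3}R)^N\big)^3\sum_{j<N}\tau^{j/12}\alpha_j.$$
For fixed $N$, in every $C^l$ norm,
$$\alpha^N=\alpha_0+O(\tau^{1/12}),\qquad(\partial_\vartheta-\tau^{1/12}Q)\alpha^N=O(\tau^{N/12}).$$
Since $1-X^N$ is divisible by $1-X$, the function $\mathcal E\alpha^N$ is $\partial_\omega^3$ of a smooth function supported in $\{|y|<1\}$.

Let $N=N(\tau)$ tend to infinity so slowly that
$$\|\alpha^N-\alpha_0\|_{C^N}\le1/N,\qquad\|(\partial_\vartheta-\tau^{1/12}Q)\alpha^N\|_{C^N}\le\tau^{N/13}.$$
Set $W_k=\operatorname{Re}(\mathcal E\alpha^{N(\tau)})$. In the variables $(t,x)$ it has the following properties.

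(a) $W_k(t,\cdot)$ is $\partial_\omega^3$ of a smooth function supported in the ball of radius $C\tau_k^{5/4}$ about $x(t-s_k)$.

(b) $e^{\gamma_k}W_k$ is bounded and moderate, and $e^{\gamma_k}PW_k$ is negligible.

(c) $e^{2\gamma_k}\|W_k(t)\|_{L^2}^2\ge c\tau_k^{n(r+1/4)}$. This holds because $\int\alpha_0^2\cos^2(\tau^{-1/3}\xi_0\cdot y)\,dy\to\frac12\int\alpha_0^2\,dy$.

**Step 3: gluing.** Choose moderate cutoffs $\eta_k(t)\in[0,1]$ that rise from $0$ to $1$ inside $I_k^-$, return to $0$ inside $I_{k+1}^+$, and are otherwise locally constant. For $k=0$, omit the rise and take $\eta_0(0)=1$. Put
$$w=\epsilon\sum_k\eta_kW_k,$$
where $\epsilon>0$ will be fixed independently of $t_*$.

By (b) and Lemma C.1(i), (ii), on $[s_k,s_{k+1}]$ the function $e^{\gamma_k}w$ is bounded and moderate, and $e^{\gamma_k}Pw$ is negligible. By Lemma C.1(iii), $w$ extends smoothly by zero.

The centers of consecutive waves are at distance at least $c\tau_k$, because $\dot x(0)\ne0$. By (a) their supports are disjoint. Since $\eta_k=1$ on $[s_k,s_{k+1}]$, property (c) shows that $e^{-2\gamma_k}\|w(t)\|_{L^2}^{-2}$ is moderate there.

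By (a), the product of $w$ with any polynomial in $x$ of degree at most two has zero integral along every line parallel to $\omega$. The spatial part of $P$ is in divergence form with such polynomials as coefficients. Hence $Pw$ also has zero integral along these lines. It follows that
$$\Gamma(t,x)=-\int_{-\infty}^0Pw(t,x+s\omega)\,ds$$
is supported, like $w$, in $\mathbb B_1(x_0)$. It satisfies $Pw+\partial_\omega\Gamma=0$, and $e^{\gamma_k}\Gamma$ is negligible on $[s_k,s_{k+1}]$.

**Step 4: the two equilibria.** Let $m^0$ be the law of the state under the constant control $\bar v$, started from the standard Gaussian density $\mathfrak n$. The state has the form $\Phi_tX_0+\Psi_t$, where $(\Phi,\Psi)$ is independent of $X_0$ and $\sup_t|\Phi_t^{-1}|$ has all moments. Thus $m^0_t$ has the density
$$m^0(t,x)=\mathbb E\big[|\det\Phi_t|^{-1}\,\mathfrak n(\Phi_t^{-1}(x-\Psi_t))\big].$$
This function is positive and has jointly continuous $x$-derivatives of all orders. It is smooth in $t$ as well, because $Pm^0=0$.

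Fix $\epsilon$ so that $|w|\le m^0/2$. Then $m^1=m^0+w$ is a flow of smooth positive probability densities. For $t<t_*$ define
$$\varphi_*(t,x)=\frac{\Gamma(t,x)}{m^1(t,x)},\qquad\Xi(t,y)=\frac{w(t,y)-\int w(t)\,m^0(t)\,dx}{\|w(t)\|^2_{L^2}}.$$
By Step 3,
$$e^{\gamma_k}\varphi_*\text{ is negligible and }e^{-\gamma_k}\Xi\text{ is moderate on }[s_k,s_{k+1}].\tag{D.1}$$
Since $\int w(t)\,dx=0$, we also have
$$\int\Xi(t,y)\,m_t^0(dy)=0,\qquad\int\Xi(t,y)\,m_t^1(dy)=1.\tag{D.2}$$

By (D.1), both $\varphi_*$ and $\kappa(t,x,y)=\varphi_*(t,x)\,\Xi(t,y)\,v_0$ are negligible. By (E) they extend smoothly by zero, with $C^N$ norms that tend to zero with $t_*$. So Lemma 2.2 applies with $K=0$.

By (D.2), the optimal feedback against $m^0$ is $\bar v$, so $m^0$ is an equilibrium. The optimal feedback against $m^1$ is $\bar v+\varphi_*v_0$, and
$$Pm^1+\partial_\omega(\varphi_*m^1)=Pw+\partial_\omega\Gamma=0.$$
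By Lemma 2.3, $m^1$ is the law of the corresponding optimal state, so it is an equilibrium too. The difference $w=m^1-m^0$ is nonzero at time $0$ and vanishes for $t\ge t_*$. ∎

## E Proof of the Claim in Example 6.3

Apply the construction of Appendix D with $b_1=-2$, $b_2=\bar v=v_0=1$, $\sigma(x)=x$ and $x_0=0$. It gives $\varphi_*$, $\Xi$ and two merging flows $m^0,m^1$. They are the laws of diffusions with noise $X\,dB$ and respective drifts $1-2x$ and $1-2x+\varphi_*$. Put
$$\psi(t,x)=-\int_{-\infty}^x\varphi_*(t,y)\,dy,\qquad h=-\partial_t\psi-\tfrac12x^2\partial_x^2\psi+(2x-1)\partial_x\psi+\tfrac12(\partial_x\psi)^2.$$
The function $\varphi_*$ is supported in $|x|\le1$. By (D.1), $\psi$, $h$ and $h(t,x)\Xi(t,y)$ are therefore negligible, and we extend them by zero.

Consider first the running cost
$$\tfrac12v^2+(x-1)^2+\int h(t,x)\,\Xi(t,y)\,m(dy).$$
By (D.2), the HJB equation against $m^i$, for $i=0,1$, is
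$$\partial_tu+\tfrac12x^2\partial_x^2u-\tfrac12(\partial_xu)^2+(x-1)^2+i\,h=0,\qquad u(T,x)=x^2-x.$$
Substitution shows that $u^i=x^2-x+\frac12(T-t)+i\,\psi$ solves it. By the verification theorem, the optimal feedback is $-\partial_xu^i=1-2x+i\,\varphi_*$. Thus both flows are equilibria.

It remains to remove the dependence on time. Since $m^1-m^0$ is the third derivative of a compactly supported function, both flows have the mean $\frac12(1-e^{-2t})$. Let $a_*=\frac12(1-e^{-2t_*})$. For $0\le a<a_*$, define
$$\mathcal K(a,x,y)=h(t,x)\,\Xi(t,y),\qquad t=-\tfrac12\log(1-2a),$$
and set $\mathcal K=0$ for $a\ge a_*$. Extend $\mathcal K$ to $a<0$ by Seeley's extension operator [21], which preserves smoothness and is bounded in every $C^N$ norm. Then $\|\mathcal K\|_{C^N}\to0$ as $t_*\to0$.

Along each of the two flows, the cost of Example 6.3 equals the time-dependent cost above. Hence both remain equilibria. Finally, $L_v=L_g=0$ and $L_x\le C\|\mathcal K\|_{C^2}$. For small $t_*$ the costs are therefore admissible, with $\lambda_v=\lambda_x=\frac12$. ∎
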